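# The Price of Geometric Rates: A Speed–Dissipation Law for Contact Splittings and Other First-Order Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contact splitting records its dissipation exactly in a conformal factor, and on quadratic objectives this factor can equal the convergence rate. We determine how far the equality extends to all smooth strongly convex objectives of condition number $\kappa$. Our main theorem is a speed limit for autonomous first-order methods with continuous scalar feedback, a bounded number of gradient calls per step, and any amount of memory. To converge with exponent $\rho$ per step, such a method must lose $\Omega(\kappa\rho^2)$ more logarithmic phase volume, per coordinate and per step, than convergence alone requires. For a contact algorithm with conformal exponent $\sigma$ and $k$ position–momentum pairs per coordinate, this says $k(\sigma-\rho)\gtrsim\kappa\rho^2$. Worst-case rates are therefore never exactly geometric. We prove a matching converse using the Strang splitting of an explicit system of coupled particles. Two particles give an exactly contact method with a global accelerated rate. An accelerated rate within a factor $1+\varepsilon$ of the conformal exponent is also possible, and it takes $\Theta(\sqrt\kappa/\varepsilon)$ particles.

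## 1 Introduction

Momentum methods are often designed by discretizing a damped mechanical system [2, 3]. The geometric approach holds that a discretization which preserves the structure of that system should also preserve its speed [4–7]. Kevrekidis [1] made this precise for contact Hamiltonians. The Hamiltonian decays by the conformal factor of the flow, and a contact splitting has an exactly computable conformal factor of its own. When the Hamiltonian controls the objective gap, the factor certifies a rate over a finite horizon.

That comparison is verified in [1] for quadratics. Two questions remain. Can the conformal factor be the convergence rate on a whole class of objectives? Can an exactly contact method accelerate on such a class at all? The simplest contact splitting, heavy ball, cannot [8]. But contact geometry permits state-dependent damping, higher-order compositions and auxiliary variables, so one example settles neither question.

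We answer both. *Speed requires dissipation in excess of the convergence rate. A contact splitting can spread this excess over more degrees of freedom, but cannot remove it.* Suppose the squared error decays like $e^{-\rho t}$ and the contact form like $e^{-\sigma t}$. With $k\ge2$ position–momentum pairs per coordinate and one gradient per step, the attainable region is

$$\kappa\rho^2\ \lesssim\ \min\{1,\ k(\sigma-\rho)\}.\tag{1}$$

Up to absolute constants, (1) is necessary and sufficient for large $\kappa$ and $(\log\kappa)^2/\kappa\le\rho\le1$. The necessity holds well beyond contact methods.

### 1.1 Related Work

Conformally symplectic and contact optimizers are developed in [1, 4–7], largely through backward error analysis and quadratic models. Goujaud, Taylor and Dieuleveut [8] used cycles to prove that no fixed tuning of heavy ball accelerates on smooth strongly convex functions. Hernanz [9] found its optimal rate constant, and Bou-Rabee [10] extended the obstruction to Strang splittings of kinetic Langevin dynamics. Deterministic and randomized heavy-ball schedules are studied in [11, 12].

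The closest work is that of Pasechnyuk-Vilensky and Takáč [13]. They characterize the worst-case rate of a stationary linear method with one query per step by mixtures of planar spirals. They also derive asymptotic conditions for acceleration at fixed memory. We borrow the spiral mixtures as test trajectories. Our inequality concerns phase volume, is uniform in the memory, and allows several queries per step. The uniformity matters because the methods attaining (1) may have memory growing with $\kappa$.

Characteristic polynomials [14] and complex-analytic gain-margin arguments [15] have been used to prove the classical limit $\rho\lesssim\kappa^{-1/2}$. Our Lemma A.4 is of this kind. Our convergence proof uses the weighted off-by-one inequality of Lessard, Recht and Packard [16]. The particle system is modeled on oscillator heat baths [17]. Aggregated momentum [18] also uses several velocities, but damps them at different rates, whereas our particles share one conformal factor.

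### 1.2 Contributions and Structure

Section 2 introduces the splitting and the Hamiltonians. Section 3 states the speed limit under named assumptions, and Section 4 shows that it is attained. The two main proofs are in the appendices.

- **A speed–dissipation law.** Theorem 3.2 bounds the rate by the excess loss of phase volume, with a constant independent of the memory. It excludes $\rho=\sigma$ for contact algorithms.
- **Globally accelerated contact splittings.** Theorem 4.1 attains (1) with constant damping and one gradient per step. We know of no earlier exactly contact or conformally symplectic method with an accelerated guarantee on the full class.
- **The memory cost of a geometric rate.** Corollary 4.2 determines, up to constants, how many position–momentum pairs are needed to have $\sigma\le(1+\varepsilon)\rho$.

## 2 Contact-Hamiltonian Optimization

Let $\mathcal F$ be the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient on $\mathbb R^n$, for any $n$. Put $\kappa=L/\mu$. We normalize the minimum to $0$ and write $x^\star$ for the minimizer. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to absolute positive constants.

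### 2.1 Contact Geometry

In coordinates $(x,p,s)$ with contact form $\alpha=ds-p\cdot dx$, a Hamiltonian $H$ generates the flow

$$\dot x=\nabla_pH,\qquad \dot p=-\nabla_xH-p\,\partial_sH,\qquad \dot s=p\cdot\nabla_pH-H .$$

This flow multiplies both $\alpha$ and $H$ by $\exp(-\int\partial_sH\,dt)$.

For $H=K(p)+V(x)+D$ with $D=\sigma s$, each summand has an explicit flow. We absorb the step size into $H$ and use

$$\Psi=\Phi_K^{1}\circ\Phi_V^{1/2}\circ\Phi_D^{1}\circ\Phi_V^{1/2}.\tag{2}$$

This is the Strang splitting of [1], rearranged cyclically so that both kicks use the same gradient. With $\beta=e^{-\sigma}$, it satisfies $\Psi^*\alpha=\beta\alpha$ exactly, and

$$p^+=\beta p-\tfrac{1+\beta}{2}\nabla V(x),\qquad x^+=x+\nabla K(p^+).$$

### 2.2 Hamiltonians for Optimization

Take $k$ particles $x_1,\dots,x_k\in\mathbb R^n$. Give them nonzero real weights $w_j$ with $\sum_jw_j=1$, and stiffnesses $a_j>0$. Put $\bar x=\sum_jw_jx_j$ and

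$$H=\sum_{j=1}^k\frac{|p_j|^2}{2M_j}+f(\bar x)+\frac\mu2\sum_{j=1}^kw_j|x_j-\bar x|^2+\sigma s,\qquad M_j=\frac{(1+\beta)\mu w_j}{2a_j}.\tag{3}$$

The objective is evaluated only at the barycenter. Writing $p_j^t=M_j(x_j^t-x_j^{t-1})$, the splitting (2) becomes

$$x_j^{t+1}=x_j^t+\beta(x_j^t-x_j^{t-1})-a_j\Big(x_j^t-\bar x^t+\frac1\mu\nabla f(\bar x^t)\Big).\tag{4}$$

For $k=1$ this is heavy ball.

## 3 Speed–Dissipation Theory

### 3.1 Assumptions

A method stores $d$ vectors $\xi\in(\mathbb R^n)^d$ and finitely many scalars $s$. Each step makes $m\ge1$ successive queries to $(f,\nabla f)$. The same rule is used at every step, and it may be tuned to $\mu$ and $L$ in any way.

**Assumption 1 (Continuous scalar feedback).** Each query point and each updated vector is a linear combination of the stored vectors and the gradients obtained so far in the step. The coefficients and the updated scalars are continuous functions of $s$, of the function values obtained so far in the step, and of the inner products of these vectors. These functions do not depend on $f$ or $n$.

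**Assumption 2 (Consistency).** There are $v\in\mathbb R^d$ and $s^\star$ such that, for each $f\in\mathcal F$, the state $(\xi^\star,s^\star)$ with $\xi^\star=v\otimes x^\star$ is a fixed point at which every query equals $x^\star$.

**Assumption 3 (Uniform local rate $\rho>0$).** For each $n$ there are $\Gamma,\epsilon_0>0$ such that

$$|\xi_t-\xi^\star|^2\le\Gamma e^{-\rho t}|\xi_0-\xi^\star|^2\qquad(t\ge0)\tag{5}$$

for every $f\in\mathcal F$ on $\mathbb R^n$, whenever $s_0=s^\star$ and $|\xi_0-\xi^\star|\le\epsilon_0$.

Continuity is used only at the fixed point. Assumption 1 covers explicit multistep and Runge–Kutta methods, as well as periodic schedules. It also covers compositions, of any order and with signed durations, of the Euclidean atoms of [1]. These include the dissipations $\gamma s$, $\gamma s^2/2$, $\gamma|p|^2s$ and $b(f(x))s$ with $b\in C^1$.

A *contact algorithm with $k$ pairs* is such a method whose state is $(x,p,s)\in\mathbb R^{kn}\times\mathbb R^{kn}\times\mathbb R$, and whose step is a smooth contactomorphism near the fixed point for quadratic $f$. At that point $\Psi^*\alpha=e^{-\sigma}\alpha$, which defines the *conformal exponent* $\sigma$. If it depends on the objective, we take its supremum over $f(x)=\lambda x^2/2$ with $\lambda\in[\mu,L]$.

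### 3.2 From convergence to phase volume

Freeze all coefficients at their values for $\xi=0$, $s=s^\star$, and zero oracle answers. This gives the *frozen method*

$$y=\mathsf C\xi+\mathsf Ng,\qquad g_j=\nabla f(y_j),\qquad \xi^+=\mathsf A\xi+\mathsf Bg ,$$

where the matrices are real and $\mathsf N$ is strictly lower triangular. On $f(x)=\lambda x^2/2$ it acts by the $d\times d$ matrix

$$\mathsf M(\lambda)=\mathsf A+\lambda\mathsf B(\mathsf I-\lambda\mathsf N)^{-1}\mathsf C .$$

Define the *dissipation* of the method by

$$\Sigma=\sup_{\lambda\in[\mu,L]}\ \log\frac1{|\det\mathsf M(\lambda)|}.$$

It is the largest loss of logarithmic phase volume per coordinate and per step at a minimizer. It may be infinite.

**Lemma 3.1.** *Under Assumptions 1–3:*

1. *The frozen method satisfies (5) from every initial state, for all $f\in\mathcal F$ with $x^\star=0$.*
2. *The matrix $\mathsf M(0)$ has eigenvalue $1$.*
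3. *A contact algorithm with $k$ pairs has $d=2k$ and $\Sigma=k\sigma$.*

*Proof.* Run the method on $\epsilon^2f(\cdot/\epsilon)\in\mathcal F$ from $(\epsilon\xi_0,s^\star)$, and let $\epsilon\to0$. By continuity and induction on $t$, the scalars tend to $s^\star$, and the vectors divided by $\epsilon$ tend to the frozen trajectory. Thus (5) passes to the limit.

Next apply Assumption 2 with a nonzero minimizer tending to $0$. All gradients at the fixed point vanish, so $\mathsf Av=v$ in the limit. Also $v\ne0$, because the queries are nonzero.

Finally, take $f(x)=\lambda x^2/2$. At the fixed point, $\ker\alpha$ is the $(x,p)$-space, and the derivative of the step acts on it by $\mathsf M(\lambda)$. A contactomorphism multiplies $d\alpha|_{\ker\alpha}$ by its conformal factor. Hence $\det\mathsf M(\lambda)$ is the $k$th power of that factor. ∎

By part 1, the eigenvalues of $\mathsf M(\lambda)$ have modulus at most $e^{-\rho/2}$ for $\lambda\in[\mu,L]$. Convergence alone therefore forces $\Sigma\ge d\rho/2$. We call $\Sigma-d\rho/2$ the *excess dissipation*.

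### 3.3 The speed–dissipation theorem

**Theorem 3.2 (Speed–dissipation law).** *Let Assumptions 1–3 hold, and let $\kappa\ge400m^2$. Then*

$$\sqrt\kappa\,\big(1-e^{-\rho/2}\big)\ \le\ 25000\,m^5\,\sqrt{1-e^{-(\Sigma-d\rho/2)}}\,.\tag{6}$$

*In particular, if $\rho\le1$ then $\kappa\rho^2\le Cm^{10}\min\{1,\Sigma-d\rho/2\}$.*

*Proof.* The proof is in Appendix A. It follows the phase of $\det(z\mathsf I-\mathsf M(\lambda))$ as the curvature $\lambda$ varies, with $|z|$ just above $e^{-\rho/2}$. A fast rate forces this phase to move. Small excess dissipation confines it mostly to a lattice of spacing $\pi$, so it must move in abrupt jumps. Each jump gives a slow trajectory for a slightly rotational force field. If jumps occur at too many frequencies, a mixture of these trajectories is a trajectory for a function in $\mathcal F$, which contradicts the rate. ∎

**Corollary 3.3 (Rates are never exactly geometric).** *Under the same hypotheses, a contact algorithm with $k$ pairs has $\sigma>\rho$. If $\rho\le1$, then*

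$$\kappa\rho^2\le Cm^{10}\min\{1,\ k(\sigma-\rho)\}.$$

This follows from Lemma 3.1(3). It does not conflict with [1], whose transfer theorem concerns a fixed objective and a finite horizon.

**Remark 3.4 (Nesterov's method attains the law).** Take step $\eta\le1/(2L)$ and momentum $b=(1-\sqrt{\eta\mu})/(1+\sqrt{\eta\mu})$. Nesterov's method then has rate $\rho=\sqrt{\eta\mu}$ [3], and $\det\mathsf M(\lambda)=b(1-\eta\lambda)$. Hence $\Sigma\lesssim\kappa\rho^2+\rho$, which matches (6) for $\rho\ge1/\kappa$. The factor $1-\eta\lambda$ is what keeps the method from being conformally symplectic [5]. The theorem shows that dissipation of this size is necessary for its speed.

## 4 Contact Splittings That Attain the Law

**Theorem 4.1 (Converse).** *There is an absolute constant $c_*>0$ with the following property. Let $\kappa\ge2$, $k\ge2$ and $0<\rho<\sigma$ satisfy*

$$\kappa\rho^2\le c_*\min\{1,\ k(\sigma-\rho)\}.\tag{7}$$

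*Suppose that either*

- *(a) $\sigma\ge100\rho$, or*
- *(b) $\sigma\le100\rho$ and $\rho\ge(\log\kappa)^2/\kappa$.*

*Then there is a Hamiltonian (3) with at most $k$ particles whose splitting (4) satisfies*

$$\max_j|x_j^t-x^\star|^2\le\Gamma e^{-\rho t}\max_j\big(|x_j^0-x^\star|^2+|x_j^{-1}-x^\star|^2\big)\tag{8}$$

*for every $f\in\mathcal F$, every initial state and all $t\ge0$. The constant $\Gamma$ is independent of $f$ and $n$, and is polynomially bounded in $1/\rho$ and $1/(\sigma-\rho)$. In case (a), exactly one mass is negative. In case (b), all masses and weights are positive.*

*Proof.* The parameters and the proof are in Appendix B. The stiffnesses are spread over the frequencies at which the objective can make the barycenter oscillate. Energy injected by the discretization is then shared among many particles, and the common damping removes it. ∎

**Corollary 4.2 (When rates are geometric).** *Let $\kappa\ge400$, and consider contact algorithms with one gradient per step.*

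1. *Two pairs suffice for a global rate $\rho\asymp\kappa^{-1/2}$. Every contact algorithm with such a rate has $k\sigma\gtrsim1$.*
2. *Let $0<\varepsilon\le1$ and $(\log\kappa)^2/\kappa\le\rho\le\sqrt{c_*/\kappa}$. The least number of pairs that permits rate $\rho$ with $\sigma\le(1+\varepsilon)\rho$ is*
$$k\ \asymp\ \kappa\rho/\varepsilon .$$

*Proof.* Both lower bounds follow from Corollary 3.3. For part 1, use Theorem 4.1(a) with $k=2$ and $\sigma=1$. For part 2, use Theorem 4.1(b) with $\sigma=(1+\varepsilon)\rho$. ∎

With bounded memory, a conformal factor can therefore track the rate only at the speed of gradient descent. Tracking an accelerated rate takes $\Theta(\sqrt\kappa/\varepsilon)$ pairs, and a mechanical system with positive masses achieves it.

## 5 Discussion

The conformal exponent of a contact optimizer is the sum of its convergence rate and an excess. On quadratics the excess can vanish. On $\mathcal F$ it is at least of order $\kappa\rho^2/k$. Exact structure preservation is compatible with acceleration once this excess is allowed for.

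A method with $\rho=b/T$ accumulates excess dissipation of order at least $\kappa b^2/T$ in $T$ steps. This has the form of the dissipation bounds of finite-time thermodynamics [19]. Lost phase volume also has a computational meaning: it corresponds to the information that reversible training stores in order to run an optimizer backward [20].

**Limitations.** The rate in Assumption 3 concerns all stored vectors and is uniform over $\mathcal F$. A fixed smoother objective may have a better asymptotic rate. Assumption 1 excludes random or aperiodic schedules, matrix preconditioners, and feedback that is discontinuous at the minimizer, such as restart tests. The constants and the power of $m$ are not optimized. We report no experiments and do not claim a practical advantage over Nesterov's method.

**Future directions.** The sharp dependence on $m$ is open. A long step can compute an answer and then undo its work, as in reversible computation [21], which suggests a trade-off among time, memory and dissipation. It is also open whether the restriction $\rho\ge(\log\kappa)^2/\kappa$ in Theorem 4.1(b) is needed.

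## References

1. G. A. Kevrekidis. When rates are geometric: rate-certificate transfer for contact splittings in optimization. arXiv:2607.23642, 2026.
2. B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*, 1964.
3. Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.
4. M. Betancourt, M. I. Jordan, A. C. Wilson. On symplectic optimization. arXiv:1802.03653, 2018.
5. G. França, J. Sulam, D. P. Robinson, R. Vidal. Conformal symplectic and relativistic optimization. arXiv:1903.04100, 2019.
6. G. França, M. I. Jordan, R. Vidal. On dissipative symplectic integration with applications to gradient-based optimization. arXiv:2004.06840, 2020.
7. A. Bravetti, M. L. Daza-Torres, H. Flores-Arguedas, M. Betancourt. Bregman dynamics, contact transformations and convex optimization. *Information Geometry*, 2023.
8. B. Goujaud, A. Taylor, A. Dieuleveut. Provable non-accelerations of the heavy-ball method. *Math. Program.*, 2025.
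9. M. Hernanz. The optimal rate constant of heavy-ball momentum on smooth strongly convex functions. arXiv:2611.12310, 2026.
10. N. Bou-Rabee. Provable non-acceleration of standard Strang splittings of kinetic Langevin dynamics. arXiv:2608.25279, 2026.
11. J. Ma, J. Zhang. A lower bound for the heavy-ball method on smooth convex functions. arXiv:2609.08656, 2026.
12. C. He, S. Zhang. Heavy-ball method under randomized schedules. arXiv:2609.09743, 2026.
13. D. Pasechnyuk-Vilensky, M. Takáč. Exact (non-)accelerations of heavy-ball discretizations. arXiv:2611.13584, 2026.
14. Y. Arjevani, S. Shalev-Shwartz, O. Shamir. On lower and upper bounds in smooth and strongly convex optimization. *JMLR*, 2016.
15. V. Ugrinovskii, I. R. Petersen, I. Shames. A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions. *Automatica*, 2023.
16. L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.
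17. A. O. Caldeira, A. J. Leggett. Quantum tunnelling in a dissipative system. *Ann. Phys.*, 1983.
18. J. Lucas, S. Sun, R. Zemel, R. Grosse. Aggregated momentum: stability through passive damping. *ICLR*, 2019.
19. P. Salamon, R. S. Berry. Thermodynamic length and dissipated availability. *Phys. Rev. Lett.*, 1983.
20. D. Maclaurin, D. Duvenaud, R. P. Adams. Gradient-based hyperparameter optimization through reversible learning. *ICML*, 2015.
21. C. H. Bennett. Time/space trade-offs for reversible computation. *SIAM J. Comput.*, 1989.
22. A. B. Taylor, J. M. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 2017.

## Appendix A. The Speed–Dissipation Law: Deferred Proofs

We work with the frozen method and rescale so that $L=1$. Put

$$r=e^{-\rho/2},\qquad \ell=\frac1{100m^2},\qquad I=[\ell,\tfrac12].$$

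The hypothesis on $\kappa$ gives $\mu\le\ell/4$. By the Schur complement formula,

$$P(z,\lambda):=\det(z\mathsf I-\mathsf M(\lambda))=\det\begin{pmatrix}z\mathsf I-\mathsf A&-\lambda\mathsf B\\-\mathsf C&\mathsf I-\lambda\mathsf N\end{pmatrix}.$$

So $P$ has degree at most $m$ in $\lambda$. Lemma 3.1 gives $P(1,0)=0$, and $P(z,\lambda)\ne0$ for $|z|>r$ and $\lambda\in[\mu,1]$. On this last region define, with principal logarithms,

$$\mathcal L(z,\lambda)=\sum_{i=1}^d\log\big(1-z_i(\lambda)/z\big),$$

where $z_i(\lambda)$ are the eigenvalues of $\mathsf M(\lambda)$. This is a continuous logarithm of $P/z^d$. It is analytic in $z$ and vanishes at $z=\infty$.

Fix $R\in(r,1)$ and put $D_R=1-e^{-\Sigma}R^{-d}\in(0,1]$. We write $\mathbb E$ for the average over an angle $\theta$, and $|E|$ for the normalized measure of a set of angles.

### A.1 Small dissipation confines the phase

**Lemma A.1.** *For a constant $\varphi_0\in\{0,\pi/2\}$, the phase*

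$$\varphi(\theta,\lambda)=\operatorname{Im}\mathcal L(Re^{i\theta},\lambda)+\tfrac d2\,\theta+\varphi_0$$

*satisfies $\mathbb E\sin^2\varphi(\theta,\lambda)\le D_R$ for all $\lambda\in I$.*

*Proof.* This is trivial if $\Sigma=\infty$. Otherwise $\det\mathsf M(\lambda)$ has constant sign on $I$. With $u_i=z_i(\lambda)/R$,

$$e^{2i(\varphi-\varphi_0)}=\prod_i\frac{e^{i\theta}-u_i}{1-\bar u_ie^{i\theta}} .$$

The right side is analytic in the unit disc as a function of $e^{i\theta}$. Its mean is therefore $\prod_i(-u_i)=(-1)^dR^{-d}\det\mathsf M(\lambda)$. Choose $\varphi_0$ to cancel the sign. Then $\mathbb E\cos2\varphi=R^{-d}|\det\mathsf M(\lambda)|\ge1-D_R$. ∎

### A.2 Convex interpolation limits abrupt phase changes

We first record a matrix-scaling fact of Sinkhorn type.

**Lemma A.2.** *Let $(c_{j\theta})$ be a complex matrix with $m$ rows and a finite nonempty set $\Theta$ of nonzero columns. One can keep a nonempty set of columns and rescale them by positive numbers so that, for some $q\ge\#\Theta/m$, every remaining entry satisfies*

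$$|c_{j\theta}|^2\le\frac1q\sum_{\theta'}|c_{j\theta'}|^2 .$$

*Proof.* For a nonempty set $S$ of rows, let $\Theta_S$ be the set of columns supported in $S$. Choose $S$ minimal among the maximizers of $q=\#\Theta_S/\#S$. Then $q\ge\#\Theta/m$. Keep the columns in $\Theta_S$. By minimality, each nonempty proper subset $S'\subset S$ meets the supports of more than $q\,\#S'$ of them.

For $u\in\mathbb R^S$, set

$$Z_\theta=\sum_{j\in S}|c_{j\theta}|^2e^{u_j},\qquad F(u)=\sum_{\theta\in\Theta_S}\log Z_\theta-q\sum_{j\in S}u_j .$$

Adding a constant to $u$ does not change $F$, so normalize $\min_ju_j=0$. Bound each $Z_\theta$ below by its largest term, and apply the preceding strict inequality to the level sets $\{j:u_j>t\}$. Integration in $t$ shows that $F\to\infty$ as $\max_ju_j\to\infty$.

Thus $F$ has a minimum. There, $\sum_\theta|c_{j\theta}|^2e^{u_j}/Z_\theta=q$ for each $j\in S$, and every summand is at most $1$. Rescale column $\theta$ by $Z_\theta^{-1/2}$. The rows outside $S$ vanish. ∎

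We use the following interpolation theorem [22]. Finite data $(y_i,\gamma_i,\psi_i)$ are the points, gradients and values of a convex function with $\ell$-Lipschitz gradient if and only if

$$\psi_j\ge\psi_i+\langle\gamma_i,y_j-y_i\rangle+\frac{|\gamma_j-\gamma_i|^2}{2\ell}\qquad\text{for all }i,j.\tag{9}$$

These are difference constraints on the $\psi_i$. Given the points and gradients, suitable values exist exactly when the last two terms have nonpositive sum around every simple cycle.

**Lemma A.3.** *Let $0<\epsilon\le\ell/4$. Let $E$ be the set of angles for which $P(Re^{i\theta},\cdot)$ has a root at distance less than $\epsilon$ from $I$. Then $|E|\le128m^2\epsilon/\ell$.*

*Proof.* Suppose not. The set $E$ is open. For a large prime $N$, it contains a set $\Theta$ of at least $\max\{N|E|/2,\,4m\}$ multiples of $2\pi/N$, and $R^N\le1/2$.

*Step 1: a slow trajectory.* For $\theta\in\Theta$, choose such a root $\lambda_\theta$ and an eigenvector of $\mathsf M(\lambda_\theta)$ with eigenvalue $Re^{i\theta}$. Let $c_{1\theta},\dots,c_{m\theta}$ be the queries made from this vector when $g_j=\lambda_\theta y_j$. They are not all zero. Otherwise the vector would be an eigenvector of $\mathsf M(\mu)$ with the same eigenvalue, whose modulus exceeds $r$.

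Select and rescale these eigenvectors by Lemma A.2, keeping a set $\Theta'$ of angles. Regard $\mathbb C^{\Theta'}$ as $\mathbb R^n$. Define

$$U=\operatorname{diag}(Re^{i\theta}),\qquad \mathsf H=\operatorname{diag}(\operatorname{Re}\lambda_\theta),\qquad J=\operatorname{diag}(i\operatorname{Im}\lambda_\theta).$$

Here $J$ is skew and $\|J\|\le\epsilon$. With $(\mathsf H+J)y$ in place of the gradient, the direct sum of the eigenvectors generates a trajectory with $|\xi_t|=R^t|\xi_0|$. Its queries lie on the $m$ orbits $\{U^tc_j\}_{t\ge0}$, where $c_j=(c_{j\theta})_\theta$.

*Step 2: the queries are separated.* Put $\eta=q/(3N)$, so that $|E|/(6m)\le\eta\le1/3$. We claim that

$$|U^ty-y|\ge\eta|y|\qquad\text{for every query }y\text{ and every }t\ge1 .$$

If $N$ divides $t$, this follows from $R^N\le1/2$. Otherwise the angles $t\theta$ are distinct multiples of $2\pi/N$ modulo $2\pi$. At most $1+q/4\le q/2$ of them lie within $\pi q/(4N)$ of zero. By Lemma A.2, those coordinates carry at most half of $|y|^2$. In every other coordinate,

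$$|1-R^te^{it\theta}|\ge\sin\frac{\pi q}{4N}\ge\frac q{2N}.$$

This proves the claim.

Let $\mathcal Y$ consist of $0$ and the queries of the first $T$ steps. Any $m+1$ distinct points of $\mathcal Y$ include either $0$ or two points of one orbit. Hence each of them has norm at most $2/\eta$ times the diameter of those $m+1$ points.

*Step 3: the circulation is small.* Consider a simple cycle $(y_i)$ in $\mathcal Y$, with increments $\delta_i=y_{i+1}-y_i$. We claim that

$$\sum_i\langle Jy_i,\delta_i\rangle\le\frac{2m\epsilon}{\eta}\sum_i|\delta_i|^2\le\frac{3\ell}{32}\sum_i|\delta_i|^2.\tag{10}$$

The second inequality follows from the assumed size of $E$. For the first, suppose the cycle has at most $m$ points. Replacing $y_i$ by $y_i-y_0$ bounds the left side by $\epsilon(\sum|\delta_i|)^2\le m\epsilon\sum|\delta_i|^2$. If the cycle has more points, Step 2 gives $|y_i|\le\frac2\eta\sum_{l=0}^{m-1}|\delta_{i+l}|$, and Cauchy–Schwarz applies.

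*Step 4: interpolation.* Prescribe the gradients $\gamma(y)=\frac\ell2y+Jy$ on $\mathcal Y$. By (10), the cycle sum associated with (9) is at most

$$\Big(-\frac\ell4+\frac{3\ell}{32}+\frac{\ell^2/4+\epsilon^2}{2\ell}\Big)\sum_i|\delta_i|^2\le0 .$$

So a convex function $\psi$ with $\ell$-Lipschitz gradient has these gradients. Set

$$f(y)=\psi(y)-\psi(0)+\tfrac12\big\langle(\mathsf H-\tfrac\ell2)y,y\big\rangle .$$

The spectrum of $\mathsf H$ lies in $[\frac{3\ell}4,\frac12+\frac\ell4]$, so $f\in\mathcal F$. Its minimizer is $0$, and $\nabla f=(\mathsf H+J)y$ on $\mathcal Y$.

The frozen method on $f$ therefore has $|\xi_T|=R^T|\xi_0|$. The dimension does not depend on $T$, and $R>r$. For large $T$ this contradicts Lemma 3.1(1). ∎

### A.3 A fast rate forces dependence on the curvature

**Lemma A.4.** *Let $h=\sqrt\kappa(1-r)/(10m^2)$ and $z_0=\max\{1,r+h\}$. There is $\lambda_1\in I$ with*

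$$|\mathcal L(z_0,\lambda_1)-\mathcal L(z_0,\ell)|\ge\log\tfrac32 .$$

*Proof.* We first find a root $\lambda_0$ of $P(z_0,\cdot)$ with $|\lambda_0|\le2\ell$. If $z_0=1$, take $\lambda_0=0$. Otherwise consider, for $|z|>r$, the polynomial in $t$

$$(t-1)^m\,P\Big(z,\frac{\mu t-1}{t-1}\Big).$$

Its leading coefficient is $P(z,\mu)\ne0$. Its $m$ roots $t_j(z)$ avoid $(-\infty,0]$, since that half-line corresponds to $\lambda\in(\mu,1]$. They tend to $1$ as $z\to\infty$. Hence $\Phi(z)=\sum_j\sqrt{t_j(z)}$, with principal square roots, is analytic on $\{|z|>r\}\cup\{\infty\}$. Each summand has positive real part.

Since $P(1,0)=0$, one root at $z=1$ equals $\kappa$. Harnack's inequality in the variable $r/z$ gives

$$\operatorname{Re}\Phi(z_0)\ge\frac{1-r}{1+r}\cdot\frac{z_0+r}{z_0-r}\operatorname{Re}\Phi(1)\ge\frac{(1-r)\sqrt\kappa}{h}=10m^2 .$$

So some $|t_j(z_0)|\ge1/\ell$. The corresponding root satisfies $|\lambda_0|\le(\mu+\ell)/(1-\ell)\le2\ell$.

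Now $p(\lambda)=P(z_0,\lambda)/P(z_0,\ell)-1$ has degree at most $m$, and $|p(\lambda_0)|=1$. The affine map from $I$ onto $[-1,1]$ sends $\lambda_0$ to within $13\ell$ of $-1$. Bernstein's inequality says that on and inside the ellipse with foci $\pm1$ and semi-major axis $\cosh u$, a polynomial of degree at most $m$ is bounded by $e^{mu}$ times its maximum on $[-1,1]$. We may take $u=\sqrt{26\ell}$, for which $e^{mu}<2$. Thus $|p(\lambda_1)|\ge1/2$ for some $\lambda_1\in I$. The inequality $|e^w-1|\le e^{|w|}-1$ finishes the proof. ∎

### A.4 Proof of Theorem 3.2

Put $\vartheta(\theta)=\varphi(\theta,\lambda_1)-\varphi(\theta,\ell)$. On $|z|=R$, this is the imaginary part of $\mathcal L(z,\lambda_1)-\mathcal L(z,\ell)$. That function is analytic outside the circle and vanishes at infinity. The Schwarz integral formula and Lemma A.4 give

$$\log\tfrac32\le\Big|2\,\mathbb E\,\frac{Re^{i\theta}}{z_0-Re^{i\theta}}\,\vartheta(\theta)\Big|\le\frac{2\,\mathbb E|\vartheta|}{z_0-R}.\tag{11}$$

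Take $\epsilon=\frac\ell4\sqrt{D_R}$ in Lemma A.3. The polynomial $P(Re^{i\theta},\cdot)$ has at most $m$ roots, and none lies in $I$. So $|\vartheta|\le\pi m$ for every $\theta$. For $\theta\notin E$, we also have $|\partial_\lambda\varphi|\le m/\epsilon$ on $I$.

Integrate the identity

$$\partial_\lambda\varphi=2\sin^2\!\varphi\ \partial_\lambda\varphi+\partial_\lambda(\sin\varphi\cos\varphi)$$

from $\ell$ to $\lambda_1$. For $\theta\notin E$, this gives

$$|\vartheta(\theta)|\le\frac{2m}{\epsilon}\int_I\sin^2\varphi\,d\lambda+|\sin\varphi(\theta,\ell)|+|\sin\varphi(\theta,\lambda_1)| .$$

Lemmas A.1 and A.3 now yield

$$\mathbb E|\vartheta|\le\pi m|E|+\frac{mD_R}{\epsilon}+2\sqrt{D_R}\le(32\pi+402)\,m^3\sqrt{D_R}.$$

By (11), $z_0-R\le2500\,m^3\sqrt{D_R}$. Let $R\downarrow r$ and use $z_0-r\ge h$. This is (6). ∎

## Appendix B. The Particle Systems: Deferred Proofs

Throughout this appendix,

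$$r=e^{-\rho/2},\qquad \tau=1-r,\qquad \beta=e^{-\sigma},\qquad \delta=1-\beta,\qquad \delta'=r^2-\beta>0 .$$

### B.1 A convergence criterion

**Lemma B.1.** *For the iteration (4) with $0<a_j\le1$, put*

$$\Delta_j(z)=z+\frac\beta z-1-\beta+a_j,\qquad G(z)=\frac1\mu\sum_j\frac{w_ja_j}{\Delta_j(z)} .$$

*Suppose that no $\Delta_j$ vanishes on $|z|\ge r$, and that*

$$\operatorname{Re}\big[(1-\bar z)G(z)\big]\ge-\frac{\operatorname{Re}(1-z)}{2L}\qquad\text{for }|z|=r.\tag{12}$$

*Then (8) holds, with $\Gamma$ polynomially bounded in $\kappa$, $1/\tau$, $\sum_j|w_j|$ and $\max_{j,|z|=r}|\Delta_j(z)|^{-1}$.*

*Proof.* Translate so that $x^\star=0$, and let $f_0=f-\frac\mu2|\cdot|^2$. Set

$$g_t=\nabla f_0(\bar x^t),\qquad u_t=\bar x^t-\frac{g_t}L,\qquad h_t=f_0(\bar x^t)-\frac{|g_t|^2}{2L}\ge0,$$

with $u_{-1}=0$ and $h_{-1}=0$. Inequality (9), with constant $L$, gives

$$\langle g_t,u_t-u_{t-1}\rangle\ge h_t-h_{t-1},\qquad \langle g_t,u_t\rangle\ge h_t .$$

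Combine these with weights $r^2$ and $1-r^2$, and telescope:

$$\sum_{t=0}^Tr^{-2t}\langle g_t,\ u_t-r^2u_{t-1}\rangle\ge0.\tag{13}$$

By (4), $x_j$ is its free response $x_j^{\rm free}$ (the solution with $g=0$) minus the output of the causal filter $a_j/(\mu\Delta_j)$ applied to $g$. Hence $u=\bar x^{\rm free}-(G+1/L)g$.

Write $\|g\|^2=\sum_{t=0}^Tr^{-2t}|g_t|^2$. On $|z|=r$ we have $1-r^2/z=1-\bar z$. So (12) implies

$$\operatorname{Re}\big[(1-r^2/z)(G+1/L)\big]\ge\frac\tau{2L}.$$

Apply Parseval's identity to $g$ truncated after time $T$. By causality, (13) gives

$$\frac{\tau}{2L}\|g\|^2\le2\|g\|\,\|\bar x^{\rm free}\| .$$

The $z$-transform of $x_j^{\rm free}$ is $(zx_j^0-\beta x_j^{-1})/\Delta_j(z)$. Parseval's identity thus bounds, in turn, $\|x_j^{\rm free}\|$, $\|g\|/\mu$ and $\|x_j\|$ by the initial error times a polynomial in the stated quantities. Finally, $|x_j^T|\le r^T\|x_j\|$. ∎

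### B.2 Banks of oscillators

Let $N\ge1$ be odd and let $\Omega>0$. For integers $|j|<N/2$, put

$$\phi_j=\frac{2\pi j}N,\qquad \nu_j=\Omega(1-\cos\phi_j),\qquad \omega_j=\frac{1+\cos\phi_j}{N}.$$

The *bank of size $N$ and width $\Omega$* is the pair of functions of a complex variable $\Delta$

$$B(\Delta)=\sum_j\frac{\omega_j}{\Delta+\nu_j},\qquad Q(\Delta)=\sum_j\frac{\omega_j}{|\Delta+\nu_j|^2}.$$

There are $(N+1)/2$ distinct nodes $\nu_j\in[0,2\Omega]$, and $1\le\sum_j\omega_j\le2$.

**Lemma B.2.** *Away from the poles,*

$$|B|\lesssim\frac1{\sqrt{|\Delta|(|\Delta|+\Omega)}}+\mathbf 1_{\{|\Delta|\le4\Omega\}}\sqrt{Q/N}.\tag{14}$$

*If also $|\Delta|\le\Omega$ and $\operatorname{Re}\Delta\le0$, then*

$$\frac1{\sqrt{\Omega|\Delta|}}\lesssim\Big(\frac{\sqrt{\Omega|\Delta|}}N+|\operatorname{Im}\Delta|\Big)\,Q.\tag{15}$$

*Proof.* For $|\Delta|>4\Omega$, (14) follows term by term. Otherwise write $1+\Delta/\Omega=\cos\phi$ with $0\le\operatorname{Re}\phi\le\pi$. Logarithmic differentiation of $\cos N\phi-1=2^{N-1}\prod_j(\cos\phi-\cos\phi_j)$ gives

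$$\Omega B=-1-\cot(\phi/2)\cot(N\phi/2).$$

Here $|\cot(\phi/2)|^2\le6\Omega/|\Delta|$. If $\phi$ is at distance at least $1/N$ from all $\phi_j$, the second cotangent is bounded, and (14) follows.

Suppose instead that $|\phi-\phi_j|<1/N$. The angle $\phi_j$ is either zero or at distance at least $\pi/N$ from both $0$ and $\pi$. Therefore

$$|\cot(N\phi/2)|\lesssim\frac1{N|\phi-\phi_j|},\qquad |\Delta+\nu_j|\lesssim\Omega|\sin\phi|\,|\phi-\phi_j|,\qquad |1+\cos\phi|\lesssim N\omega_j .$$

These give $|B|\lesssim1/\Omega+\omega_j/|\Delta+\nu_j|\le1/\Omega+\sqrt{2Q/N}$, which proves (14).

For (15), let $\chi$ be the expression in parentheses. If $|\Delta|\le\Omega/N^2$, the term $j=0$ gives $Q\ge2/(N|\Delta|^2)$, and this suffices.

Otherwise $N\ge3$ and $\chi\le2|\Delta|$. The largest node is at least $3\Omega/2$. Each node below $3|\Delta|/2$ is followed by another within distance $C\sqrt{\Omega|\Delta|}/N$. Let $\nu$ be the largest node not exceeding $-\operatorname{Re}\Delta$. Then $[\nu,\nu+\chi/4]$ contains at least $cN\chi/\sqrt{\Omega|\Delta|}$ nodes. Each has weight at least $1/(2N)$ and lies within $C\chi$ of $-\Delta$. Their contribution to $Q$ proves (15). ∎

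### B.3 Proof of Theorem 4.1

**Common reduction.** Put $\Omega=C_1\kappa\tau^2$. The absolute constant $C_1$ will be chosen large, and $c_*$ will then be chosen small. By (7), we may assume that $\rho$ and $\Omega$ are below any prescribed absolute constants.

Let $\Delta(z)=z+\beta/z-1-\beta+a$, where $a\ge4\tau\delta$ is specified in each case. For $z=re^{i\theta}$, write

$$Y=1-\cos\theta,\qquad X=\operatorname{Re}(1-z)=\tau+rY .$$

Then

$$\operatorname{Re}\Delta=a'-(r+\beta/r)Y,\qquad \operatorname{Im}\Delta=\frac{\delta'}r\sin\theta,\tag{16}$$

where $a'=a-\tau(r-\beta)/r\in[\frac34a,a]$ and $0.9\le r+\beta/r\le2$.

We will construct $G_0=\sum_j\gamma_j/(\Delta+\nu_j)$ with at most $k$ terms, real $\gamma_j\ne0$, and $a\le a+\nu_j\le1/5$. It will satisfy

$$G_0(1)\ge\frac{c_0}{\tau^2},\qquad \operatorname{Re}\big[(1-\bar z)G_0(z)\big]\ge-\frac{C_0X}{\Omega}\quad(|z|=r),\tag{17}$$

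with $c_0,C_0$ independent of $C_1$. Define

$$a_j=a+\nu_j,\qquad w_j=\frac{\gamma_j}{a_jG_0(1)}.$$

Then $\sum_jw_j=1$ and $G=G_0/(\mu G_0(1))$. Hence (12) holds once $C_1\ge2C_0/c_0$.

The monic quadratic $z\Delta_j(z)$ is positive at $\pm r$ and has constant term $\beta\in(0,r^2)$. So its roots lie in $|z|<r$. On $|z|=r$, either $|\operatorname{Re}\Delta_j|\ge a/4$, or $a/4\le Y\le1$. In both cases (16) gives $|\Delta_j|\ge\tau\delta'$. We will also have $\sum_j|w_j|\le3$. Lemma B.1 then gives (8) with the stated bound on $\Gamma$.

For $Y\ge1$, every denominator has modulus at least $1/2$. Both functions $G_0$ below are then bounded by an absolute constant, so the second part of (17) holds. We may therefore assume $Y\le1$, where $Y\le\sin^2\theta\le2Y$.

Finally, let $\mathcal B=\sum_j\gamma_j/(\Delta+\nu_j)$ be any combination with positive coefficients, and let $\mathcal Q=\sum_j\gamma_j/|\Delta+\nu_j|^2$. By (16),

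$$\operatorname{Re}\big[(1-\bar z)\mathcal B\big]=X\operatorname{Re}\mathcal B+\delta'\sin^2\!\theta\ \mathcal Q.\tag{18}$$

**Case (a).** Here $\delta\ge100\tau$ and $\delta'\ge0.98\,\delta$. Take $a=4\tau\delta$ and one bank $(B,Q)$ of size $N=2k-3$ and width $\Omega$. Put

$$\mathcal B=\frac1\Delta+B,\qquad \mathcal Q=\frac1{|\Delta|^2}+Q,\qquad G_0=\mathcal B+\frac{\delta^2}{30\,\Delta(\Delta+a)} .$$

Expand the last term in partial fractions and merge the multiples of $1/\Delta$. This leaves $k-1$ positive terms and one negative term. We have

$$G_0(1)\ge\frac{\delta^2}{60a^2}=\frac1{960\,\tau^2}.$$

At $z=1$, the negative term has modulus $\delta^2/(60a^2)\le G_0(1)$. Thus $\sum_j|w_j|\le3$.

We first estimate $\mathcal B$. We have $|\operatorname{Im}\Delta|/\sqrt{|\Delta|}\lesssim\delta$. For $Y\ge2a$, this follows from $|\Delta|\ge0.4Y$. For $Y\le2a\le\delta^2$, the quotient is at most $\sqrt{|\operatorname{Im}\Delta|}\lesssim\delta$.

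If $\operatorname{Re}\Delta\ge0$, then $\operatorname{Re}\mathcal B\ge0$. Otherwise use (14), and then (15) when $|\Delta|\le\Omega$:

$$|\mathcal B|\lesssim\frac1{|\Delta|}+\frac\Omega N\mathcal Q\lesssim\frac1\Omega+\Big(\frac\Omega N+\delta\sqrt\Omega\Big)\mathcal Q .$$

By (7), $\Omega\lesssim C_1c_*\min\{1,N\delta\}$. For small $c_*$ we therefore have, in either case,

$$\operatorname{Re}\mathcal B\ge-\frac C\Omega-\frac{\delta\mathcal Q}{10}.$$

Also $\operatorname{Re}\mathcal B\ge-2Y\mathcal Q$, by (16). In (18), apply these two bounds to the parts $rY$ and $\tau$ of $X$, respectively. This gives

$$\operatorname{Re}\big[(1-\bar z)\mathcal B\big]\ge\frac{\delta Y}{2}\mathcal Q-\frac{CX}\Omega.\tag{19}$$

For the remaining term of $G_0$, put $u=\operatorname{Re}\Delta$ and expand:

$$\operatorname{Re}\big[(1-z)\Delta(\Delta+a)\big]=Xu(u+a)+\delta'\sin^2\!\theta\,\big(2u+a-X\delta'/r^2\big).$$

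Since $\delta'/r^2\le\delta$, the last parenthesis is at least $-5Y$. The first summand is negative only when $-a<u<0$. In that range $3a/8\le Y\le3a$ and $X\le\delta$, so it is at least $-2\delta Y^2$. The whole expression is therefore at least $-12\delta Y^2$.

Using $|\Delta+a|^2\ge0.96\,\delta^2Y$, we obtain

$$\operatorname{Re}\frac{(1-\bar z)\,\delta^2}{30\,\Delta(\Delta+a)}\ge-\frac{\delta Y}{2|\Delta|^2}\ge-\frac{\delta Y}2\mathcal Q .$$

Adding (19) proves (17).

**Case (b).** Here $\delta\le250\tau$ and $\delta'\asymp\sigma-\rho$. Let $\Lambda\ge1000$ be an absolute constant, chosen before $C_1\ge\Lambda$. Put $\Omega_i=4^{-i}\Omega$, and let $i_*$ be the largest index with $\Omega_{i_*}\ge\Lambda\tau^2$. Take $a=\Omega_{i_*}$. For $0\le i\le i_*$, set

$$b_i=2^{-i}+2^{i-i_*}+\frac1{i_*+1}.$$

Let $(B_i,Q_i)$ be the bank of width $\Omega_i$ whose size $N_i$ is the least odd integer with

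$$N_i\ge\frac{\Lambda(\tau+\Omega_i)}{b_i\,\delta'}.$$

Define $G_0=\mathcal B=\sum_ib_iB_i$ and $\mathcal Q=\sum_ib_iQ_i$. All coefficients are positive, and $\sum_ib_i\le5$. The narrowest bank gives

$$G_0(1)\ge\frac1{3a}\ge\frac1{12\Lambda\tau^2}.$$

If $\operatorname{Re}\Delta\ge0$, then (18) is nonnegative. Assume $\operatorname{Re}\Delta<0$. By (16), $Y\asymp|\Delta|+a$. The constants in this comparison and in (20)–(22) are independent of $\Lambda$ and $C_1$.

Put $S=\sqrt{|\Delta|(|\Delta|+a)}$. Whenever $|\Delta|\le4\Omega_i$, we have $S\lesssim Y\lesssim\Omega_i$, and hence

$$\frac{XS}{N_i}\lesssim\frac{b_i\,\delta'Y}{\Lambda}.\tag{20}$$

Apply (14) to each bank, using $\sqrt{Q_i/N_i}\le1/S+SQ_i/N_i$. Together with (20), this yields

$$X|\mathcal B|\lesssim\frac XS+\frac{\delta'Y}{\Lambda}\,\mathcal Q.\tag{21}$$

If $|\Delta|>\Omega$, then $X/S\le X/\Omega$. Otherwise choose the largest $i\le i_*$ with $\Omega_i\ge|\Delta|$. Then $Y\asymp\Omega_i$ and $S\asymp\sqrt{\Omega_i|\Delta|}$. Moreover,

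$$\frac X{\sqrt Y}\lesssim\frac\tau{\sqrt{\Omega_i}}+\sqrt{\Omega_i}\le\big(\Lambda^{-1/2}+\sqrt\Omega\big)\,b_i .$$

By (15) for this bank, and by (20),

$$\frac XS\lesssim X\Big(\frac S{N_i}+\delta'\sqrt Y\Big)Q_i\lesssim\big(\Lambda^{-1/2}+\sqrt\Omega\big)\,\delta'Y\mathcal Q.\tag{22}$$

For large $\Lambda$ and small $\Omega$, these estimates give $X|\mathcal B|\le CX/\Omega+\delta'Y\mathcal Q$. Now (18) proves (17).

It remains to count the particles. With $\Lambda$ and $C_1$ fixed, $i_*+1\lesssim\log\kappa$. Also $\sum_i1/b_i\le(i_*+1)^2$ and $\sum_i\Omega_i/b_i\le2\Omega$. Since $\rho\ge(\log\kappa)^2/\kappa$, the number of particles is at most

$$\sum_iN_i\lesssim\frac{\tau(\log\kappa)^2+\Omega}{\delta'}\lesssim\frac{\kappa\rho^2}{\sigma-\rho}\le c_*k .$$

For small enough $c_*$, this number is at most $k$. ∎
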